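# Implicit Meta-Gradients at the Cost of the Local Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation makes the meta-gradient depend only on the solution of the inner problem. Its known cost, $\tilde O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations for implicit MAML, still depends on the worst curvature anywhere in parameter space. We determine how much of this dependence is necessary. Let $\kappa_*\le\kappa$ be the condition number with smoothness measured only at the inner solution, and let $Q$ be the normalized Lipschitz constant of the inner Hessian. We compute an $\epsilon$-accurate meta-gradient with

$$O\big(\sqrt{\kappa_*}\log(1/\epsilon)+\Lambda\big),\qquad \Lambda=\kappa_*^{3/10}Q^{1/5}+Q^{2/5},$$

gradient evaluations. The algorithm stores a constant number of vectors and needs no global smoothness assumption. When $\kappa$ is finite, $\Lambda$ improves to $\sqrt\kappa\log(1+\Lambda/\sqrt\kappa)$. For small $\epsilon$ and $\kappa_*\ge2$, we prove that both bounds are optimal up to absolute constants among deterministic algorithms in high dimension, including those that use Hessian-vector products.

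## 1 Introduction

Optimization-based meta-learning trains a shared parameter vector from which each task can be learned quickly [1]. Its basic operation is the computation of a meta-gradient. Rajeswaran, Finn, Kakade and Levine [2] showed that, for a proximally regularized inner problem, implicit differentiation does this in $\tilde O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations and twice the memory of one gradient. Here $\kappa$ is the global condition number of the inner problem.

In terms of $\kappa$ alone, this rate cannot be improved. However, $\kappa$ may describe a task poorly. A classifier that has adapted to a few examples typically fits them with high confidence, so its loss can be far flatter at the adapted parameters than elsewhere. Only the Hessian at the adapted parameters enters the meta-gradient. We ask how much an algorithm must pay for curvature at other points.

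Our main contribution is an answer that is tight up to absolute constants. It has two parts.

First, we give an algorithm in which $\log(1/\epsilon)$ is multiplied only by $\sqrt{\kappa_*}$. Curvature away from the solution costs an additive term of at most $\Lambda$. Standard localization arguments give $\sqrt Q$ in its place, so the gain is polynomial when $Q\gg\kappa_*$. The algorithm uses high curvature as information: if the solution is flat, a sharply curved direction at the current point yields a stronger cutting plane, and this offsets the slower progress of gradient steps.

Second, we construct inner problems on which every term of the bound is necessary. In particular, the exponents $3/10$, $1/5$ and $2/5$ are optimal.

## 2 Problem Formulation and Notations

### 2.1 The Bi-Level Optimization Problem

Task $i\in\{1,\dots,M\}$ has a training loss $\hat{\mathcal L}_i$ and a test loss $\mathcal L_i$ on $\mathbb R^d$. As in [2], let

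$$G_i(\phi,\theta)=\hat{\mathcal L}_i(\phi)+\frac\lambda2\|\phi-\theta\|^2,\qquad \phi_i^*(\theta)=\arg\min_\phi G_i(\phi,\theta),\qquad F(\theta)=\frac1M\sum_{i=1}^M\mathcal L_i(\phi_i^*(\theta)).$$

Except in Corollary 1, we fix $i$ and $\theta$ and omit them. By Lemma 1 of [2], the task meta-gradient is

$$g^*=\lambda\,\nabla^2G(\phi^*)^{-1}\nabla\mathcal L(\phi^*).$$

### 2.2 Global and Local Conditioning

**Assumption 1** (Regularity conditions). For positive finite constants $B,L,\rho,D,\mu,\beta_*$ and $\mu\le\beta_*\le\beta\le\infty$:

1. $\mathcal L$ is $B$-Lipschitz and $L$-smooth.
2. $G$ is $\mu$-strongly convex and $\beta$-smooth, and its Hessian is $\rho$-Lipschitz.
3. $\|\phi^*\|\le D$ and $\|\nabla^2G(\phi^*)\|\le\beta_*$.

The value $\beta=\infty$ means that no global smoothness is assumed. The setting of [2] is the case $\beta_*=\beta<\infty$. Define

$$\kappa=\frac\beta\mu,\qquad \kappa_*=\frac{\beta_*}\mu,\qquad Q=\frac{\rho D}\mu,\qquad \Lambda=\kappa_*^{3/10}Q^{1/5}+Q^{2/5},\qquad \Gamma=\sqrt\kappa\,\log\Big(1+\frac\Lambda{\sqrt\kappa}\Big),$$

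with $\Gamma=\Lambda$ when $\kappa=\infty$. The accuracy enters through

$$\ell_\epsilon=\log\Big(2+\frac E\epsilon\Big),\qquad E=B_1D+\frac{\lambda B}\mu,\qquad B_1=\frac{2\lambda\rho B}{\mu^2}+\frac{\lambda L}\mu .$$

We assume $\epsilon\le\lambda B/\mu$, since otherwise the zero vector is $\epsilon$-accurate. Then $\ell_\epsilon\ge\log(2+2Q)$ and $\Lambda/\sqrt\kappa\le2+2Q$, so

$$\Gamma\le\Lambda,\qquad \Gamma=O(\sqrt\kappa\,\ell_\epsilon).\tag{1}$$

### 2.3 Compute and Memory

We count evaluations of $\nabla\hat{\mathcal L}$ in exact arithmetic, and write $\mathrm{Mem}$ for the memory of one evaluation. Our lower bound allows a stronger oracle. A *query* $(\phi,v)$ returns the values and gradients of both losses at $\phi$, together with $\nabla^2\hat{\mathcal L}(\phi)v$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

## 3 The Local Implicit MAML Algorithm

### 3.1 Meta-Gradient Computation

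We reduce the meta-gradient to two convex minimizations, so the main task is to design a solver. Let $f$ be convex with $\rho$-Lipschitz Hessian. Let $x^*$ be a minimizer with $\|\nabla^2f(x^*)\|\le\beta_*$, and put $f^*=f(x^*)$. For a unit vector $u$ and a probe length $r>0$, define

$$\bar\nabla(q,u)=\frac{\nabla f(q+ru)+\nabla f(q-ru)}2,\qquad c(q,u)=\frac{\langle\nabla f(q+ru)-\nabla f(q-ru),u\rangle}{2r}\ge0 .$$

**Lemma 1** (Curvature strengthens a cut). For all $p,q$,

$$\tfrac12\big[f(p+2ru)+f(p-2ru)\big]\ge f(q)+\langle\bar\nabla(q,u),p-q\rangle+r^2c(q,u).$$

At $p=x^*$, the left side is close to $f^*$ for every direction $u$. The right side increases with the curvature at $q$. On a ball of radius $b$ where the curvature is $H$, an accelerated method has error of order $Hb^2/n^2$ after $n$ steps. For $n$ of order $b/r$, the term $r^2c$ cancels this error, however large $H$ is. Algorithm 1 implements this cancellation.

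> **Algorithm 1: Ball-Step$(y,b,r)$**, for $0<r\le b$
>
> 1. Let $\mathbb B$ be the ball of radius $b$ about $y$. Set $n=\lceil4b/r\rceil$, $w_0=\zeta_0=y$ and $H_0=4\rho b$. Let $u$ be a fixed unit vector.
> 2. For $j=1,\dots,n$, set
> $$q_j=\frac{(j-1)w_{j-1}+2\zeta_{j-1}}{j+1},\quad \zeta_j=\mathrm{Proj}_{\mathbb B}\Big(\zeta_{j-1}-\frac{j\nabla f(q_j)}{H_{j-1}}\Big),\quad w_j=\frac{(j-1)w_{j-1}+2\zeta_j}{j+1}.$$
> Let $u_j$ be the unit vector along $\zeta_j-\zeta_{j-1}$, or $u$ if this difference is zero. Set $H_j=\max\{H_{j-1},\,2c(y,u_j)+4\rho b\}$. If $H_j>H_{j-1}$, set $u\leftarrow u_j$.
> 3. Save the final direction as $\hat u$. Repeat steps 1–2 to regenerate the $q_j$, and accumulate $v=\sum_j\frac{2j}{n(n+1)}\bar\nabla(q_j,\hat u)$.
> 4. **Return** $(w_n,v)$.

Algorithm 2 accelerates these ball steps and reduces the optimality gap from $4\delta$ to $2\delta$.

> **Algorithm 2: Halve-Gap$(x_0,z_0,R,\delta)$**
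>
> 1. Set $t=\min\{R,\sqrt{\delta/(2\beta_*)},(\delta/\rho)^{1/3}\}$, $\tau=\min\{1,(\delta/(2\rho Rt^2))^{2/5}\}$ and $m=\sqrt\tau R$.
> 2. For $k=0,\dots,\lceil9/\tau\rceil-1$, compute $(w,v)=$ Ball-Step$\big((1-\tau)x_k+\tau z_k,\ \tau m,\ \tau t/2\big)$ and set
> $$\gamma_k=\frac\delta{\delta+m\|v\|},\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_kw,\qquad z_{k+1}=z_k-\frac{\gamma_km^2}\delta v .$$
> 3. **Return** $\sum_k\gamma_kx_k/\sum_k\gamma_k$.

For strongly convex $f$, restarts turn this into a routine Solve$(f,x_0,R,\delta)$. It takes a point within distance $R$ of $x^*$ and returns one within distance $\delta$ (Lemma 5). The meta-gradient is then a difference of two solutions, following the perturbation approach of [3, 4, 5].

> **Algorithm 3: Local Implicit Meta-Gradient**
>
> 1. Set $\eta=\epsilon/(2B_1)$ and $s=\mu\eta/B$.
> 2. Compute $\phi=$ Solve$(G,0,D,\eta)$.
> 3. Let $\tilde G(x)=G(x)-\langle\nabla G(\phi)+s\nabla\mathcal L(\phi),x\rangle$. Compute $\psi=$ Solve$(\tilde G,\phi,\eta,s\epsilon/(2\lambda))$, using $\min\{\beta,2\beta_*\}$ in place of $\beta_*$.
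> 4. **Return** $g=\lambda(\psi-\phi)/s$.

### 3.2 Theory

Table 1 compares the available guarantees. Its second and third rows result from inserting existing localization techniques into implicit differentiation, as explained in Appendix A.

**Table 1.** Cost of an $\epsilon$-accurate meta-gradient.

| Method | Compute | Needs $\kappa<\infty$ |
|---|---|---|
| Implicit MAML [2] | $\tilde O(\sqrt\kappa\,\ell_\epsilon)$ | yes |
| Two-phase acceleration, as in [6] | $O(\sqrt{\kappa_*}\,\ell_\epsilon+\sqrt\kappa\log(2+Q))$ | yes |
| Acceleration on shrinking balls | $O(\sqrt{\kappa_*}\,\ell_\epsilon+\sqrt Q)$ | no |
| **Algorithm 3** | $O(\sqrt{\kappa_*}\,\ell_\epsilon+\Gamma)$ | no |
| **Lower bound (Theorem 4)** | $\Omega(\sqrt{\kappa_*}\,\ell_\epsilon+\Gamma)$ | no |

**Theorem 1** (Informal statement; complexity of the meta-gradient). Under Assumption 1, Algorithm 3 returns $g$ with $\|g-g^*\|\le\epsilon$ using

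$$O\left(\sqrt{\kappa_*}\;\ell_\epsilon+\sqrt\kappa\,\log\Big(1+\frac{\kappa_*^{3/10}Q^{1/5}+Q^{2/5}}{\sqrt\kappa}\Big)\right)$$

gradient evaluations and $\mathrm{Mem}+O(d)$ memory. Without global smoothness, the second term is $\kappa_*^{3/10}Q^{1/5}+Q^{2/5}$. If $\kappa_*\ge2$ and $\epsilon$ is below an explicit threshold, inverse polynomial in the parameters, every deterministic algorithm needs this many queries in high dimension, up to a constant factor.

The formal statements are Theorems 3 and 4 in the appendix. By (1), the bound is never worse than that of [2], up to a constant. The algorithm can also run without knowing $\beta_*$, at an extra cost of $O(\sqrt{\kappa_*}\log(2\kappa_*))$ (Remark 1).

During meta-training, warm starts let us pay $\Gamma$ only once per task.

**Corollary 1** (Finding stationary points). Suppose $F$ is $L_F$-smooth and $\Delta=F(\theta_0)-\inf F<\infty$. Suppose Assumption 1 holds for all tasks and all $\theta$ with $F(\theta)\le F(\theta_0)$, where the bound $D$ is needed only at $\theta_0$. For $\epsilon\le\min\{\lambda B/\mu,\ \mu^2L_F/(\lambda\rho)\}$, a point with $\|\nabla F(\theta)\|\le\epsilon$ can be found using

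$$O\left(M\Gamma+M\sqrt{\kappa_*}\Big(1+\frac{L_F\Delta}{\epsilon^2}\Big)\log\Big(2+\frac{E+B_1\mu/\rho}\epsilon\Big)\right)$$

gradient evaluations and $\mathrm{Mem}+O(Md)$ memory.

## 4 Example and Discussion

Consider a few-shot task with the averaged logistic loss. Suppose the features have norm at most one and are separable with margin $\gamma$. Take $\theta=0$ and $\lambda<1$. We may use $\mu=\lambda$, $\beta=\lambda+1/4$ and $\rho=1$.

Evaluating $G$ at the unit separator scaled by $\log(1/\lambda)/\gamma$ gives $G(\phi^*)\le\lambda J$, where $J=1+\log^2(1/\lambda)/(2\gamma^2)$. The Hessian norm of this loss is at most its value. Hence we may take $\kappa_*\le1+J$ and $Q=\sqrt{2J}/\lambda$.

For fixed $\gamma,B,L$, and up to powers of $\log(1/\lambda)$, the bound of [2] is $\lambda^{-1/2}\log(1/\epsilon)$. Localization gives $\lambda^{-1/2}+\log(1/\epsilon)$, and Theorem 1 gives $\lambda^{-2/5}+\log(1/\epsilon)$. The example shows that $\kappa_*\ll\kappa$ occurs naturally, although methods specialized to logistic regression may do better on it. We report no experiments.

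## 5 Related Work

After [2], Grazzi et al. [7] compared the iteration complexities of implicit and iterative differentiation. Ji and Liang [8] and Chen, Ji and Zhang [9] proved upper and lower bounds for the full bi-level problem. These results use global conditioning. Replacing Hessian-vector products by a perturbed inner solve goes back at least to Domke [3], and is used by Kwon et al. [4] and, for the present objective, by Chayti and Jaggi [5]. We do not claim this reduction, or its memory saving, as new.

The closest work concerns smoothness near a minimizer. Fox et al. [6] obtain two-phase bounds from a global smoothness constant and a smaller constant on a sublevel set. Other accelerated methods assume that the Hessian is controlled everywhere by the gradient norm or the optimality gap [10, 11]. Goujaud, Taylor and Dieuleveut [12] assume only convexity and a quadratic upper bound about the minimizers, and show that the optimal rate is then unaccelerated. Lemma 1 is a symmetrized relative of their strengthened subgradient inequality. Our results show that a Lipschitz Hessian restores acceleration and, to our knowledge for the first time, determine its cost.

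With full Hessians, the convex complexity is $\epsilon^{-2/7}$ [13, 14]. Variants with inexact or lazily updated Hessians [15, 16] need a matrix oracle and fall outside our model.

Our solver borrows several devices. The outer loop follows Monteiro–Svaiter and ball-oracle acceleration [13, 17], with the momentum damping of [18]. The first pass of Algorithm 1 is an accelerated method with a nondecreasing curvature estimate, in the style of [19]. The new ingredient is a ball step whose cost and error do not depend on the curvature.

Our lower bound uses the resisting oracle and shifted maximum of Nemirovski and Yudin [20], Nesterov's quadratic [21], and the zero-chain formalism of [22]. Its logarithmic term is classical. The new ingredient is a convex chain whose links are stiff while they are being discovered and soft at the solution.

## 6 Conclusion

We have determined the deterministic, dimension-free cost of an accurate implicit meta-gradient in terms of global conditioning, conditioning at the solution, and Hessian variation. A constant number of stored vectors suffices to attain it. Two questions remain.

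**Randomized algorithms.** The lower bound uses a resisting oracle. We have not extended it to randomized methods.

**Inexact gradients.** The algorithm takes differences of nearby gradients and solutions. Its behavior under rounding or sampling noise needs a separate analysis.

## A Relationship between Algorithm 3 and Prior Algorithms

**Implicit MAML.** If $\beta_*=\beta$, Theorem 1 recovers the rate of [2]. Any improvement in order therefore requires a finer parameter than $\kappa$.

**Localized acceleration.** On a ball of radius $R$ containing $\phi^*$, the Hessian norm is at most $\min\{\beta,\beta_*+2\rho R\}$. Projected accelerated descent therefore halves $R$ in $O(\min\{\sqrt\kappa,\sqrt{\kappa_*}+\sqrt{\rho R/\mu}\})$ steps. Summing over the radii gives the second and third rows of Table 1. Our solver replaces $\sqrt Q$ in this calculation by $\Lambda$, and

$$\Lambda/\sqrt Q=(\kappa_*/Q)^{3/10}+Q^{-1/10}.$$

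## B Optimization Preliminaries

For $f$ as in Section 3.1, Taylor's theorem gives

$$f(x^*+h)-f^*\le\frac{\beta_*}2\|h\|^2+\frac\rho6\|h\|^3,\qquad \|\bar\nabla(q,u)-\nabla f(q)\|\le\frac{\rho r^2}2.\tag{2}$$

The number $c(q,u)$ is the average of $u^\top\nabla^2f\,u$ over the segment $[q-ru,q+ru]$. Hence

$$|c(q,u)-c(y,u)|\le\rho\|q-y\|,\qquad u^\top\nabla^2f(q)u\le c(y,u)+\rho(\|q-y\|+r).\tag{3}$$

**Lemma 2** (Accelerated gradient descent; [21]). For a convex $\beta$-smooth $f$, Nesterov's method uses $k$ gradients and $O(1)$ vectors to find $x$ with $f(x)-f^*\le4\beta\|x_0-x^*\|^2/k^2$.

## C Proofs of the Upper Bounds

*Proof of Lemma 1.* By convexity,

$$f(p\pm2ru)\ge f(q\pm ru)+\langle\nabla f(q\pm ru),\,p-q\pm ru\rangle .$$

Average the two inequalities and use $f(q+ru)+f(q-ru)\ge2f(q)$. ∎

**Lemma 3** (Ball step). Algorithm 1 uses at most $40b/r$ gradients. Its output $(w,v)$ satisfies, for every $p\in\mathbb R^d$,

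$$\max_{\|h\|\le2r}f(p+h)\ \ge\ f(w)+\langle v,p-y\rangle+b\|v\|-4\rho br^2 .$$

*Proof.* The two passes use $3n$ and $5n$ gradients, and $n\le5b/r$.

Let $A_j=j(j+1)/2$ and $f_j(x)=f(q_j)+\langle\nabla f(q_j),x-q_j\rangle$. All of $q_j,\zeta_j,w_j$ lie in $\mathbb B$. By (3), the curvature along $u_j$ on $\mathbb B$ is at most $c(y,u_j)+2\rho b\le H_j/2$. Also $w_j-q_j=(j/A_j)(\zeta_j-\zeta_{j-1})$ and $j^2/A_j\le2$. Using $f_j\le f$, we get

$$A_jf(w_j)\le A_{j-1}f(w_{j-1})+jf_j(\zeta_j)+\frac{H_j}2\|\zeta_j-\zeta_{j-1}\|^2 .$$

For every $\zeta\in\mathbb B$, the projection step gives

$$jf_j(\zeta_j)+\frac{H_{j-1}}2\|\zeta_j-\zeta_{j-1}\|^2\le jf_j(\zeta)+\frac{H_{j-1}}2\big(\|\zeta-\zeta_{j-1}\|^2-\|\zeta-\zeta_j\|^2\big).$$

Combine these and sum over $j$. Squared distances in $\mathbb B$ are at most $4b^2$, and $H_j$ is nondecreasing. So the terms $\frac12(H_j-H_{j-1})\|\zeta_j-\zeta_{j-1}\|^2$ total at most $2b^2H_n$. By summation by parts, the distance differences also total at most $2b^2H_n$.

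We have $A_n\ge8b^2/r^2$, and $H_n\le2c(y,\hat u)+4\rho b$ by the choice of $\hat u$. Therefore

$$f(w)\le\sum_j\frac j{A_n}f_j(\zeta)+\frac{4b^2H_n}{A_n}\le\sum_j\frac j{A_n}f_j(\zeta)+r^2c(y,\hat u)+2\rho br^2.\tag{4}$$

Take $\zeta=y-bv/\|v\|$, or $\zeta=y$ if $v=0$. Apply Lemma 1 at $q_j$ in direction $\hat u$, and split $p-q_j=(p-\zeta)+(\zeta-q_j)$. By (2), replacing $\bar\nabla(q_j,\hat u)$ with $\nabla f(q_j)$ against $\zeta-q_j$ costs at most $\rho br^2$. By (3), replacing $c(q_j,\hat u)$ with $c(y,\hat u)$ costs at most $\rho br^2$. Thus

$$\max_{\|h\|\le2r}f(p+h)\ge f_j(\zeta)+\langle\bar\nabla(q_j,\hat u),p-\zeta\rangle+r^2c(y,\hat u)-2\rho br^2 .$$

Average with weights $j/A_n$ and apply (4). The curvature terms cancel, and $\langle v,p-\zeta\rangle=\langle v,p-y\rangle+b\|v\|$. ∎

**Lemma 4** (Halving the gap). Suppose $f(x_0)-f^*\le4\delta$ and $\|z_0-x^*\|\le R$. Then the output of Algorithm 2 has gap at most $2\delta$. With $X=\beta_*R^2/\delta$ and $Y=\rho R^3/\delta$, the number of gradients is

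$$O\big(1+X^{1/2}+X^{3/10}Y^{1/5}+Y^{2/5}\big).$$

*Proof.* The ball steps use $b=\tau^{3/2}R$ and $r=\tau t/2$. Since $\delta\ge\rho t^3$ and $t\le R$, we have $\sqrt\tau\ge(t/2R)^{1/5}\ge t/(2R)$. Hence $r\le b$. The choice of $\tau$ also gives $4\rho br^2=\rho\tau^{7/2}Rt^2\le\tau\delta/2$.

Put $p=(1-\tau)x_k+\tau x^*$. For $\|h\|\le2r=\tau t$, convexity and (2) give

$$f(p+h)\le(1-\tau)f(x_k)+\tau f(x^*+h/\tau)\le(1-\tau)f(x_k)+\tau(f^*+\delta/2).$$

Write $\Delta_k=f(x_k)-f^*$. Lemma 3 now yields

$$f(w)-f(x_k)+\tau\langle v,x^*-z_k\rangle\le-\tau\big(\Delta_k-\delta+m\|v\|\big).$$

Let $\Psi_k=R^2\Delta_k/\delta+\frac12\|z_k-x^*\|^2$. Using convexity, $\tau R^2=m^2$ and $\gamma_k(\delta+m\|v\|)=\delta$, we obtain

$$\Psi_{k+1}-\Psi_k\le-\frac{\gamma_km^2}\delta\big(\Delta_k-\delta+m\|v\|\big)+\frac{\gamma_k^2m^4\|v\|^2}{2\delta^2}\le-\frac{\gamma_km^2}\delta(\Delta_k-2\delta)-\frac{m^2}2 .$$

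The potential is nonnegative, and $\Psi_0\le9R^2/2\le\lceil9/\tau\rceil m^2/2$. Summing gives $\sum_k\gamma_k(\Delta_k-2\delta)\le0$. Jensen's inequality proves the gap bound.

The number of gradients is at most

$$\frac{10}\tau\cdot\frac{40b}r=\frac{800R}{t\sqrt\tau}=800\max\Big\{\frac Rt,\ \Big(\frac Rt\Big)^{3/5}(2Y)^{1/5}\Big\}.$$

Substitute $R/t=\max\{1,\sqrt{2X},Y^{1/3}\}$ to finish. ∎

**Theorem 2** (Convex minimization with a flat minimizer). Let $f$ be convex with $\rho$-Lipschitz Hessian. Suppose a minimizer $x^*$ satisfies $\|\nabla^2f(x^*)\|\le\beta_*$ and $\|x_0-x^*\|\le R$. A point with gap at most $\varepsilon$ can be found using $O(1)$ vectors and

$$O\left(\Big(\frac{\beta_*R^2}\varepsilon\Big)^{1/2}+\Big(\frac{\beta_*R^2}\varepsilon\Big)^{3/10}\Big(\frac{\rho R^3}\varepsilon\Big)^{1/5}+\Big(\frac{\rho R^3}\varepsilon\Big)^{2/5}\right)$$

gradients.

*Proof.* By (2), we may start with $4\delta=\beta_*R^2/2+\rho R^3/6$. While $4\delta>\varepsilon$, apply Algorithm 2 to the current point, with $z_0$ equal to the original $x_0$, and halve $\delta$. Every call has $X/2+Y/6\ge4$, so the constant term in Lemma 4 is absorbed. The other terms form geometric series, and the last call has $\delta>\varepsilon/4$. ∎

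**Lemma 5** (The routine Solve). Suppose in addition that $f$ is $\mu$-strongly convex and $\beta$-smooth, with $\beta_*\le\beta\le\infty$. A point within distance $\delta$ of $x^*$ can be found using $O(\sqrt{\kappa_*}\log(2+R/\delta)+\Gamma)$ gradients, where $\Lambda$ and $\Gamma$ are computed with $Q=\rho R/\mu$.

*Proof.* Phase $j\ge0$ starts within distance $R_j=2^{-j}R$ and reaches gap $\mu R_j^2/8$. By strong convexity, it ends within distance $R_j/2$. Theorem 2 does this at cost $O(\sqrt{\kappa_*}+2^{-j/5}\Lambda)$, and Lemma 2 does it at cost $O(\sqrt\kappa)$. Use the method with the smaller bound. There are $O(\log(2+R/\delta))$ phases, and

$$\sum_{j\ge0}\min\{\sqrt\kappa,\ 2^{-j/5}\Lambda\}=O(\Gamma).\qquad∎$$

**Theorem 3** (Upper bound). Under Assumption 1, Algorithm 3 returns $g$ with $\|g-g^*\|\le\epsilon$. It uses one gradient of $\mathcal L$ and $O(\sqrt{\kappa_*}\,\ell_\epsilon+\Gamma)$ gradients of $\hat{\mathcal L}$, and it stores $O(1)$ vectors between evaluations.

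*Proof.* Since $\epsilon\le\lambda B/\mu$, we have $\rho\eta\le\mu/4$. The minimizer $\psi^*$ of $\tilde G$ satisfies

$$\nabla G(\psi^*)-\nabla G(\phi)=s\nabla\mathcal L(\phi).$$

Hence $\|\psi^*-\phi\|\le sB/\mu=\eta$, and the segment $[\phi,\psi^*]$ lies within $2\eta$ of $\phi^*$. In particular, $\|\nabla^2\tilde G(\psi^*)\|\le\beta_*+2\rho\eta\le2\beta_*$. So the second call to Solve is valid.

Let $\bar H$ be the average Hessian of $G$ on that segment. Then $\psi^*-\phi=s\bar H^{-1}\nabla\mathcal L(\phi)$ and $\|\bar H^{-1}-\nabla^2G(\phi^*)^{-1}\|\le2\rho\eta/\mu^2$. Therefore

$$\|g-g^*\|\le\frac\lambda s\|\psi-\psi^*\|+\frac{2\lambda\rho\eta B}{\mu^2}+\frac{\lambda L\eta}\mu\le\frac\epsilon2+B_1\eta=\epsilon .$$

By Lemma 5, the first call costs $O(\sqrt{\kappa_*}\log(2+2B_1D/\epsilon)+\Gamma)$. The second has $\rho\eta/\mu\le1/4$, so it costs $O(\sqrt{\kappa_*}\log(2+2\lambda B/(\mu\epsilon)))$. All sums in the algorithms can be accumulated in place. ∎

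**Remark 1** (Unknown $\beta_*$). The number of gradients used by Solve is determined by its numerical inputs. For budgets $1,2,4,\dots$, run it with the largest guess $\hat\beta\in\{\min(2^j\mu,\beta):j\ge0\}$ that fits the budget at target distance $\delta\mu/(\hat\beta+\rho\delta)$. Accept the output $x$ if $\|\nabla f(x)\|\le\mu\delta$.

Acceptance certifies $\|x-x^*\|\le\delta$. Every guess $\hat\beta\ge\beta_*$ leads to acceptance, because $\|\nabla f(x)\|\le(\beta_*+\rho\|x-x^*\|)\|x-x^*\|$. Both calls in Algorithm 3 have $\rho\delta\le\mu$. The total cost is therefore $O(\sqrt{\kappa_*}(\ell_\epsilon+\log(2\kappa_*))+\Gamma)$.

*Proof of Corollary 1.* Compute every task meta-gradient to accuracy $\epsilon/4$, and let $g$ be their average. If $\|g\|\le3\epsilon/4$, stop. Otherwise move $\theta$ a distance $\epsilon/(2L_F)$ along $-g$. Since $\langle\nabla F,g/\|g\|\rangle\ge\epsilon/2$, this decreases $F$ by at least $\epsilon^2/(8L_F)$. So the iterates stay in the sublevel set, and there are at most $8L_F\Delta/\epsilon^2$ steps.

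Each $\phi_i^*$ is $(\lambda/\mu)$-Lipschitz in $\theta$, so it moves by at most $\mu/(2\rho)$ per step. After the first round, start the first solve from the previous $\phi_i$, with radius $\mu/\rho$. That call has $Q=1$ and hence $\Lambda=O(\sqrt{\kappa_*})$. Summing the costs gives the claim. ∎

## D Proof of the Lower Bound

**Theorem 4** (Lower bound). Fix $\lambda>0$ and any parameters in Assumption 1 with $\kappa_*\ge2$. Let

$$\epsilon\le\epsilon_0:=\frac{\lambda}{1000\,\beta_*}\min\Big\{\frac{\lambda B^2}{\beta_*E},\ \frac{LD}{1+Q}\Big\}.$$

In all sufficiently large dimensions, every deterministic algorithm that is $\epsilon$-accurate on all tasks satisfying Assumption 1 makes $\Omega(\sqrt{\kappa_*}\,\ell_\epsilon+\Gamma)$ queries on some task.

We take $\theta=0$ and specify a task by $(G,\mathcal L)$, with $\hat{\mathcal L}=G-\frac\lambda2\|\cdot\|^2$.

### D.1 Zero-Chains and the Logarithmic Term

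Let $V_j=\mathrm{span}(e_1,\dots,e_j)\subset\mathbb R^N$, with $V_0=\{0\}$. A function is a *zero-chain* if its gradient maps $V_j$ into $V_{j+1}$ for all $j<N$.

**Lemma 6** (Resisting oracle). Suppose $G$ and $\mathcal L$ are zero-chains on $\mathbb R^N$ that satisfy Assumption 1, and $|g_N^*|>\epsilon$. Then at least $N$ queries are necessary in dimension $d\ge3N$.

*Proof.* For a matrix $U$ with orthonormal columns $u_1,\dots,u_N$, put

$$G_U(\phi)=G(U^\top\phi)+\frac\mu2\|\phi-UU^\top\phi\|^2,\qquad \mathcal L_U(\phi)=\mathcal L(U^\top\phi).$$

This task satisfies Assumption 1 and has meta-gradient $Ug^*$.

At query $k$, choose $u_k$ orthogonal to the earlier columns and to all vectors submitted so far. All later columns will also be orthogonal to these vectors. Thus the query $(\phi,v)$ has $U^\top\phi,U^\top v\in V_{k-1}$. Differentiating the zero-chain property within $V_{k-1}$ gives $\nabla^2G(U^\top\phi)U^\top v\in V_k$. So the answer depends only on $u_1,\dots,u_k$.

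If the algorithm outputs $g$ after fewer than $N$ queries, choose the remaining columns orthogonal to $g$ as well. Then $\|g-Ug^*\|\ge|g_N^*|>\epsilon$. ∎

**Lemma 7** (Quadratic instance). Under the hypotheses of Theorem 4, $\Omega(\sqrt{\kappa_*}\,\ell_\epsilon)$ queries are necessary.

*Proof.* Let $p=(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$ and $a=(\beta_*-\mu)/4$. Let $A$ be the $N\times N$ tridiagonal matrix with off-diagonal entries $-a$ and diagonal entries $\mu+2a$, except that $A_{NN}=\mu+(2-p)a$. Then $\mu I\preceq A\preceq\beta_*I$ and $A(p,p^2,\dots,p^N)^\top=ae_1$.

For $G=\frac12\phi^\top A\phi$ and $\mathcal L=B\phi_1$, we get $g_N^*\ge4\lambda Bp^N/\beta_*$. Since $\log(1/p)\le7/\sqrt{\kappa_*}$, Lemma 6 applies with

$$N=\Big\lfloor\frac{\sqrt{\kappa_*}}7\log Z\Big\rfloor,\qquad Z=\frac{\lambda B}{\beta_*\epsilon}.$$

The condition $\epsilon\le\epsilon_0$ gives $Z\ge1000$ and $Z^2\ge2+E/\epsilon$. Hence $N=\Omega(\sqrt{\kappa_*}\,\ell_\epsilon)$. ∎

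### D.2 A Chain That Softens at the Solution

Fix integers $K\ge25$ and $n\ge K^2$. We use $K$ blocks of $n+1$ coordinates. For one block $w=(w_0,\dots,w_n)$, put $\hat w_0=w_0/\sqrt n$, $\hat w_n=w_n/\sqrt n$, and $\hat w_j=w_j$ otherwise. Define

$$\xi=(\xi_0,\xi')=(1+w_0,\ \hat w_0-\hat w_1,\ \dots,\ \hat w_{n-1}-\hat w_n).$$

The linear part of $w\mapsto\xi$ has norm at most $\sqrt5$. Also

$$w_n=\langle a,\xi\rangle-1,\qquad a=(1,-\sqrt n,\dots,-\sqrt n),\qquad\|a\|^2\le2n^2.\tag{5}$$

Let $\nu(r)=(3+6r^2-r^4)/8$ for $0\le r\le1$ and $\nu(r)=r$ for $r\ge1$. The smoothed norm $\mathcal N=\nu(\|\xi\|)$ is convex and $C^2$, and $\mathcal N\ge\max\{3/8,\|\xi\|\}$. Its gradient, Hessian and Hessian Lipschitz constant are $O(1)$. Set

$$P(w)=20n^2(\mathcal N-\xi_0)\ge0,\qquad T(w)=\mathcal N-\sqrt{\mathcal N^2+w_n^2}+\frac1{\mathcal N}.$$

The penalty $P$ links consecutive coordinates, with stiffness of order $n^2/\mathcal N$. The function $T$ is positive when $w_n=0$, and becomes very negative when the whole block moves.

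**Lemma 8** (Convexity of a block). Both $P$ and $T+P$ are convex.

*Proof.* The claim for $P$ is immediate. Work in the variable $\xi$. Fix a direction $\omega$, and let dots denote derivatives along it. We first show that

$$\frac1{\mathcal N}\Big\|\omega-\frac{\dot{\mathcal N}}{\mathcal N}\xi\Big\|^2\le3\ddot{\mathcal N}.\tag{6}$$

By continuity, assume $r=\|\xi\|>0$. Split $\omega$ into parts parallel and orthogonal to $\xi$. The left side of (6) and $\ddot{\mathcal N}$ are, respectively,

$$\frac{\|\omega_\perp\|^2}\nu+\frac{(\nu-r\nu')^2}{\nu^3}\|\omega_\parallel\|^2\qquad\text{and}\qquad\frac{\nu'}r\|\omega_\perp\|^2+\nu''\|\omega_\parallel\|^2 .$$

They coincide for $r\ge1$. For $r<1$, we have $1/\nu\le8/3$, $\nu'/r\ge1$, $\nu-r\nu'=\frac38(1-r^2)^2$ and $\nu''=\frac32(1-r^2)$. These imply (6).

Direct differentiation gives

$$\ddot T=\Big(1-\frac{\mathcal N}{\sqrt{\mathcal N^2+w_n^2}}-\frac1{\mathcal N^2}\Big)\ddot{\mathcal N}-\frac{(\mathcal N\dot w_n-w_n\dot{\mathcal N})^2}{(\mathcal N^2+w_n^2)^{3/2}}+\frac{2\dot{\mathcal N}^2}{\mathcal N^3}.$$

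The first term is at least $-8\ddot{\mathcal N}$. By (5),

$$\dot w_n-\frac{w_n\dot{\mathcal N}}{\mathcal N}=\Big\langle a,\ \omega-\frac{\dot{\mathcal N}}{\mathcal N}\xi\Big\rangle+\frac{\dot{\mathcal N}}{\mathcal N}.$$

With (6), this bounds the subtracted fraction by $12n^2\ddot{\mathcal N}+2\dot{\mathcal N}^2/\mathcal N^3$. Hence $\ddot T\ge-20n^2\ddot{\mathcal N}=-\ddot P$. ∎

Let $U_1,\dots,U_K$ be independent random variables with a fixed $C^\infty$ density supported in $[0,1]$. Define the smoothed maximum

$$S(y)=\mathbb E\max\{0,\ y_1+U_1,\ \dots,\ y_K+U_K\}.$$

For $x=(x^{(1)},\dots,x^{(K)})\in\mathbb R^N$, where $N=K(n+1)$, let

$$f(x)=S(y)+\sum_{k=1}^KP(x^{(k)}),\qquad y_k=T(x^{(k)})+7K-3k .$$

Let $x^\circ$ be the point whose blocks all equal $20K\,(1,n^{-1/2},\dots,n^{-1/2},1)$.

**Lemma 9** (Properties of $f$).

1. $f$ is convex, nonnegative and $O(n^2)$-smooth, and its Hessian is $O(n^2)$-Lipschitz.
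2. $f$ is a zero-chain, $\nabla f(0)=-e_1$, and $f\ge4K$ on $V_{N-1}$.
3. $f(x^\circ)=0$, and each block of $x^\circ$ has squared norm at most $1200K^2$.
4. $x_N\ge-1-f(x)/10$ for all $x$.
5. If $f(x)\le3K$, then $x_N\ge K$, $\|\nabla f(x)\|=O(n)$ and $\|\nabla^2f(x)\|=O(n^2/K)$.

*Proof.* (1) The function $S$ is convex and nonnegative. Its partial derivatives $p_k$ are nonnegative and sum to at most one. The Hessian of $f$ is a positive semidefinite term from $\nabla^2S$, plus the diagonal blocks

$$p_k\nabla^2T+\nabla^2P=p_k\nabla^2(T+P)+(1-p_k)\nabla^2P\succeq0 .$$

Moving derivatives onto the density shows that $\partial_i\nabla S$ and $\partial_i\partial_j\nabla S$ have norm $O(1)$. So $\|\nabla^2S\|=O(\sqrt K)$ and $\|\nabla^3S\|=O(K)$.

As a function of $(\mathcal N,w_n)$ with $\mathcal N\ge3/8$, $T$ has bounded derivatives of orders one to three. By the chain rule, $x\mapsto S(y)$ has gradient $O(1)$, Hessian $O(\sqrt K)$ and Hessian Lipschitz constant $O(K)$. The block-separable sum of penalties contributes $O(n^2)$ to the last two quantities.

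(2) Let $x\in V_j$ with $j<N$, and let block $k$ contain coordinate $j+1$. The last coordinate of this block vanishes. Hence $T(x^{(k)})=1/\mathcal N>0$, and $f(x)\ge y_k>7K-3k\ge4K$.

Every later block is zero, with $T=1$ and $\nabla P=0$. Its argument in $S$ is below $y_k-2$, so the corresponding partial derivative of $S$ vanishes. Within block $k$, both $\nabla T$ and $\nabla P$ are combinations of $\nabla w_0$ and $\nabla\|\xi\|^2$. The quadratic $\|\xi\|^2$ is tridiagonal, and its linear term involves only $w_0$. Thus $\nabla f(x)\in V_{j+1}$. At $x=0$ we have $p_1=1$ and $\nabla T=-e_1$.

(3) In each block of $x^\circ$, we have $\xi=(1+20K,0)$. So $P=0$ and $T\le2-20(\sqrt2-1)K\le2-8K$. Hence every $y_k\le-1$, and $S=0$. The norm bound is immediate.

(4) In any block, $\|\xi'\|^2\le\mathcal N^2-\xi_0^2\le2\mathcal N(\mathcal N-\xi_0)$. With (5), this gives

$$|w_n+1-\xi_0|\le n\|\xi'\|\le\sqrt{\mathcal NP/10}\le\mathcal N+P/40.\tag{7}$$

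So $w_n\ge-1-(\mathcal N-\xi_0)-P/40\ge-1-P/10$. Apply this to the last block.

(5) If $f\le3K$, then $\sum_kP(x^{(k)})\le3K$ and every $y_k\le3K$. So every block has $T\le-K$. Since $T\ge-\min\{|w_n|,\ w_n^2/(2\mathcal N)\}$, we get $|w_n|\ge K$ and $w_n^2\ge2K\mathcal N$. Part 4 then forces $x_N\ge K$.

By (7), $|w_n|\le4\mathcal N+\sqrt{0.3K\mathcal N}$. Thus $2K\mathcal N\le32\mathcal N^2+0.6K\mathcal N$, which gives $\mathcal N\ge K/25\ge1$. In this region $\mathcal N=\|\xi\|$, so

$$\|\nabla_\xi^2\mathcal N\|\le1/\mathcal N,\qquad\|\nabla_\xi(\mathcal N-\xi_0)\|^2=2(\mathcal N-\xi_0)/\mathcal N .$$

Hence $\|\nabla^2P\|=O(n^2/K)$ and $\|\nabla P\|^2=O(n^2P/K)$ in each block. Sum the squared gradients over the blocks, and add the bounds on $S(y)$ from part 1. ∎

### D.3 Strong Convexity and Concatenation

Put $\mu_0=1/(4800K^2)$, so that $\mu_0\|x^\circ\|^2\le K/4$. Let $\tilde f(x)=f(x)+x_N/100$. Lemma 9 gives

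$$\tilde f\ge0.999f-0.01,\qquad\tilde f(x^\circ)=K/5.\tag{8}$$

Fix a convex nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. We use two types of function.

- **Type A:** $G_0(x)=\tilde f(x)+\frac{\mu_0}2\|x\|^2$.
- **Type B**, only for $n=K^2$: $G_0(x)=\frac{\mu_0}2\|x-x^\circ\|^2+K\chi(W(x)/K)$, where $W(x)=\tilde f(x)+\frac{\mu_0}2\|x+x^\circ\|^2$.

**Lemma 10** (One scale). In both cases, $G_0$ is $\mu_0$-strongly convex and $O(n^2)$-smooth, with $O(n^2)$-Lipschitz Hessian. The function $G_0-x_N/100$ is a zero-chain with gradient $-e_1$ at zero. The minimizer $x^*$ of $G_0$ satisfies

$$\|x^*\|\le100K^{3/2},\qquad x_N^*\ge K,\qquad x_1^*\le35K .$$

The norm of $\nabla^2G_0(x^*)$ is $O(n^2/K)$ for type A and equals $\mu_0$ for type B.

*Proof.* For type A, regularity and the zero-chain claim follow from Lemma 9. Since $G_0(x^*)\le G_0(x^\circ)<K/2$, (8) gives $f(x^*)\le3K$ and $\frac{\mu_0}2\|x^*\|^2\le K$. This proves the norm bound, and Lemma 9(5) bounds $x_N^*$ and the Hessian. Replacing the first block of $x^*$ by that of $x^\circ$ cannot increase $\tilde f$. By optimality, the first block of $x^*$ therefore has norm at most $\sqrt{1200}\,K\le35K$.

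For type B, the second summand is convex. It vanishes near $x^\circ$, because $W(x^\circ)\le K/5+K/2<K$. Thus $x^*=x^\circ$, and the Hessian there is $\mu_0I$. Near $V_{N-1}$ we have $W>2K$, so $G_0=\tilde f+\mu_0\|x\|^2+\text{const}$ there. This gives the zero-chain claim. Finally,

$$\nabla^2G_0=\mu_0I+\chi'(W/K)\,\nabla^2W+K^{-1}\chi''(W/K)\,\nabla W\nabla W^\top .$$

The factors $\chi''$ and $\chi'''$ vanish unless $W\le2K$. In that region, (8) gives $f\le3K$ and $\frac{\mu_0}2\|x+x^\circ\|^2\le3K$. So $\|\nabla W\|=O(n)$ and $\|\nabla^2W\|=O(n^2/K)$ there. The Hessian of $G_0$ is therefore $O(n^2)$ everywhere. Along any unit-speed line it is locally Lipschitz, with derivative $O(n^2+n^3/K^2)=O(n^2)$ almost everywhere. ∎

We now join $m$ copies of $G_0$ at geometrically decreasing scales.

**Lemma 11** (Many scales). There is an absolute constant $C\ge2$ with the following property. Suppose integers $K\ge25$, $n\ge K^2$ and $m\ge1$ satisfy

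$$Cn^2K^2\le\kappa,\qquad C\,100^mn^2K^{7/2}\le Q,\qquad\text{and either }\ Cn^2K\le\kappa_*\ \text{ or }\ n=K^2.\tag{9}$$

Then, for $\epsilon\le\epsilon_0$, at least $mnK$ queries are necessary.

*Proof.* Use type B if $n=K^2$, and type A otherwise. Let $\alpha_i=100^{1-i}$. For $z=(z^1,\dots,z^m)\in\mathbb R^{mN}$, with the convention $z^{m+1}=0$, define

$$G_1(z)=\sum_{i=1}^m\left[\alpha_i^2\,G_0\Big(\frac{z^i}{\alpha_i}\Big)+\alpha_{i+1}^2\,\chi\Big(2-\frac{z_N^i-z_1^{i+1}}{\alpha_{i+1}}\Big)\right].$$

The coupling terms are convex and involve disjoint pairs of coordinates. So $G_1$ is $\mu_0$-strongly convex and $O(n^2)$-smooth, with $O(100^mn^2)$-Lipschitz Hessian.

To check the zero-chain property, let $z\in V_j$, and let copy $i$ contain coordinate $j+1$. For $k\ge i$, coupling $k$ is evaluated at $z_N^k=z_1^{k+1}=0$. Its derivative in $z_N^k$ is $-\alpha_{k+1}$, which cancels the contribution $\alpha_k/100$ of the linear term in copy $k$. For $k<m$, its derivative in $z_1^{k+1}$ is $\alpha_{k+1}$, which cancels the derivative $-\alpha_{k+1}$ of copy $k+1$ at zero. By Lemma 10, all remaining terms lie in $V_{j+1}$.

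The couplings are nonnegative. They vanish near $z^*=(\alpha_ix^*)_{i\le m}$, because both $100x_N^*-x_1^*$ and $100x_N^*$ are at least $65K$. Hence $z^*$ is the minimizer, and its Hessian norm is that of $\nabla^2G_0(x^*)$. Also $\|z^*\|\le101K^{3/2}$, and its last coordinate is at least $100^{1-m}K$.

Let $G(\phi)=(\mu/\mu_0)\,\sigma^2G_1(\phi/\sigma)$, where $\sigma=D/(101K^{3/2})$. Then $G$ is $\mu$-strongly convex and $\|\phi^*\|\le D$. Moreover:

- its smoothness constant is $O(\mu n^2K^2)$;
- its Hessian Lipschitz constant is $O(\mu\,100^mn^2K^{7/2}/D)$;
- its Hessian norm at $\phi^*$ is $O(\mu n^2K)$ for type A and $\mu$ for type B.

For large enough $C$, (9) ensures that $G$ satisfies Assumption 1. It also ensures $\phi^*_{mN}\ge D/Q$.

Let $\mathcal L$ depend only on the last coordinate, with derivative $L\phi_{mN}$ clipped to $[-B,B]$. This is a $B$-Lipschitz, $L$-smooth zero-chain. The diagonal entries of $\nabla^2G(\phi^*)^{-1}$ are at least $1/\beta_*$, so

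$$g^*_{mN}\ge\frac\lambda{\beta_*}\min\Big\{B,\frac{LD}Q\Big\}>\epsilon .$$

Lemma 6 completes the proof. ∎

### D.4 Choice of Parameters

*Proof of Theorem 4.* By Lemma 7, it suffices to show that either $\Gamma=O(\sqrt{\kappa_*}\,\ell_\epsilon)$ or $\Omega(\Gamma)$ queries are necessary.

Let $\Lambda'=\min\{\Lambda,\sqrt{\kappa/C}\}$, and let $C_1$ be a sufficiently large absolute constant. If $\Lambda'<C_1\sqrt{\kappa_*}$, then $\Gamma=O(\sqrt{\kappa_*}\,\ell_\epsilon)$ by (1). So assume $\Lambda'\ge C_1\sqrt{\kappa_*}$. Define $\bar Q\le Q$ and $m$ by

$$\kappa_*^{3/10}\bar Q^{1/5}+\bar Q^{2/5}=\Lambda',\qquad m=1+\lfloor\log_{100}(Q/\bar Q)\rfloor .$$

*Case 1: $\kappa_*\le C\bar Q^{2/3}$.* Here $\Lambda'=\Theta(\bar Q^{2/5})$. Take

$$K=\big\lfloor(\bar Q/(100C))^{2/15}\big\rfloor,\qquad n=K^2.$$

For large $C_1$, we have $K\ge25$.

*Case 2: $\kappa_*>C\bar Q^{2/3}$.* Here $\Lambda'=\Theta\big(\sqrt{\kappa_*}\,(\bar Q/\kappa_*)^{1/5}\big)$. Take

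$$K=\big\lfloor(\bar Q/(100\kappa_*))^{2/5}\big\rfloor,\qquad n=\big\lfloor\sqrt{\kappa_*/(CK)}\big\rfloor .$$

Again $K\ge25$ for large $C_1$, and $Cn^2K\le\kappa_*$. Since $K^5\le\bar Q^2/\kappa_*^2\le\kappa_*/C^3$, we also have $n\ge K^2$.

In both cases,

$$100\,Cn^2K^{7/2}\le\bar Q,\qquad nK\le\Lambda',\qquad nK=\Omega(\Lambda').$$

Thus (9) holds. Since $Q/\bar Q\ge\Lambda/\Lambda'$, Lemma 11 gives the lower bound

$$mnK=\Omega\big(\Lambda'\,(1+\log(\Lambda/\Lambda'))\big).$$

If $\Lambda'=\Lambda$, this is $\Omega(\Gamma)$ because $\Gamma\le\Lambda$. If $\Lambda'=\sqrt{\kappa/C}$, it is $\Omega(\Gamma)$ by the definition of $\Gamma$. ∎
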